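# Approximating the Entropy Below the Effective Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brautbar and Samorodnitsky showed that about $q_{ef}^{\alpha}$ samples give a factor-$\alpha$ approximation, $\alpha\le 1/2$, of the entropy $H\ge1$ of a distribution with known effective alphabet size $q_{ef}$. They motivated this parameter by equipartition. For uniform distributions, however, the square root of this number suffices. We determine how much of this saving survives when equipartition is only approximate. Let $Y=\ln(1/p_a)$ for a random symbol $a$, and let $q_{ef}\le N$.

Suppose $\mathrm{Var}\,Y=O(H)$ and $\Pr(Y\le yH)\le e^{-I(y)H}$, for a continuous nonincreasing $I$ on $[0,1]$ with $I(1)=0$. Then factor-$\alpha$ approximation takes $N^{\theta(\alpha)+o(1)}$ samples, for an explicit $\theta(\alpha)\in[\alpha/2,\alpha]$, at every continuity point of $\theta$. The exponent can jump, even for Gaussian tails.

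For additive approximation we find a sharp threshold in the central entropy moments. If $\|Y-H\|_k\le2\ln k+O(1)$ for all $k$, every fixed accuracy is attainable with $N^{1-\Omega(1)}$ samples. If the bound is relaxed by any positive multiple of $\ln\ln k$, a small enough fixed accuracy requires $\Theta(N/\ln N)$ samples.

Behind this is a gap theorem. On every class defined by $\mathbf E e^{\Phi(Y-H)}\le2$, with $\Phi$ even, strongly convex and $\Phi(0)=0$, and for all but countably many accuracies, the sample complexity is either $\Theta(N^{1-1/j})$ for an integer $j$ or $\Theta(N/\ln N)$.

## 1 Introduction

### 1.1 Background

**Entropy moments**

Let $P=(p_a)$ be a distribution on the positive integers. Let $X_P$ take the value $p_a$ with probability $p_a$, and put $Y=-\ln X_P$. The entropy moments of $P$ are $H_k=\mathbf EY^k$, and $H=H_1$ is its entropy. Logarithms are natural, and we always assume $H\ge1$.

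Brautbar and Samorodnitsky [4] define the *effective alphabet size* by $q_{ef}=e^{H_2/H}$. Equivalently,
$$\ln q_{ef}=H+\frac{\mathrm{Var}\,Y}{H}.\tag{1}$$

**The setting**

An estimator sees $n$ independent samples from $P$ and may use randomness. It knows a class $\mathcal C$ containing $P$ and a bound $q_{ef}\le N$, and must succeed with probability at least $2/3$ on every such $P$.

We write $n_\times(\mathcal C,N,\alpha)$ for the least $n$ achieving $\hat H\le H\le\hat H/\alpha$, and $n_+(\mathcal C,N,\epsilon)$ for the least $n$ achieving $|\hat H-H|\le\epsilon$. Asymptotic notation refers to $N\to\infty$, with the class and the accuracy fixed.

**Motivation**

The definition of $q_{ef}$ comes from picturing a source as nearly uniform on its typical set. This picture suggests a much cheaper estimator than the one in [4].

**Example 1.1:** If $P$ is uniform on an unknown set of size $N$, repetitions appear after about $\sqrt N$ samples, and their frequency reveals $H$. This is the method of Ma [10]. Nemenman, Bialek and de Ruyter van Steveninck [11], whose blowfly data are the motivating example of [4], report good estimates from about $e^{H/2}$ samples for nonuniform spike trains as well. ∎

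We ask how flat a source must be for such savings to be guaranteed.

### 1.2 Earlier bounds

We group the known results by what they assume about the source.

1. *At most $q$ symbols.* Batu, Dasgupta, Kumar and Rubinfeld [3] obtain essentially factor $\alpha$ from about $q^\alpha$ samples. P. Valiant [16] proved this exponent optimal, following the moment-matching bounds of [13]. A fixed small additive error costs $\Theta(q/\ln q)$ samples [15]. More precisely, for $n\ge Cq/\ln q$ the minimax mean square error is [8, 17]
$$\Theta\left(\Big(\frac{q}{n\ln q}\Big)^2+\frac{\ln^2q}{n}\right).\tag{2}$$

2. *Bounds on uncentered entropy moments.* By [4, theorem 1.9], $\widetilde O(q_{ef}^\alpha)$ samples give factor $\alpha\le1/2$ when $q_{ef}$ is known. Larger $\alpha$ is handled there by the sizes $q_{ef}^{(k)}=\exp\big((H_k/H)^{1/(k-1)}\big)$. Minimax rates under a bound on the entropy or on one higher moment are studied in [5, 7].

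3. *Uniformity on an unknown subset.* The square root of the support size suffices for a fixed additive error [3].

The rates $q^{1-1/j}$ also occur in earlier work, as the cost of estimating the Rényi entropy of integer order $j$ [1].

Our results lie between the second and third items. The lower bounds above leave open what happens when all central moments of $Y$ are controlled.

### 1.3 Our results

We begin with multiplicative approximation.

**Definition 1.2:** Let $V>0$, and let $I:[0,1]\to[0,\infty)$ be continuous and nonincreasing, with $I(1)=0$. The class $\mathcal E=\mathcal E(I,V)$ consists of the distributions with
$$\mathrm{Var}\,Y\le VH\qquad\text{and}\qquad\Pr(Y\le yH)\le e^{-I(y)H}\quad(0\le y\le1).\qquad∎$$

By (1), the first condition says that $q_{ef}$ is within a constant factor of $e^H$.

**Theorem 1.3:** *For $0<\alpha<1$ let*
$$\theta(\alpha)=\max\Big(\{\alpha/2\}\cup\{y\in[0,1]:\ y+I(y)\le\alpha\}\Big).$$
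*At every continuity point of this nondecreasing function,*
$$n_\times(\mathcal E,N,\alpha)=N^{\theta(\alpha)+o(1)}.$$
*The upper bound is attained by one estimator, which depends only on the sample size.*

We have $\theta(\alpha)<\alpha$ exactly when $I(\alpha)>0$. So the exponent of [4] is optimal for $I=0$, and any positive large deviation rate at $\alpha$ lowers it.

**Example 1.4:** Take $I(y)=(1-y)^2/2v$. By Hoeffding's inequality, long words from a fixed memoryless source on finitely many letters lie in such a class. Here
$$\theta(\alpha)=\begin{cases}\alpha/2,&\alpha<1-v/2,\\[2pt] \max\big\{\alpha/2,\ 1-v+\sqrt{v^2-2v(1-\alpha)}\big\},&\alpha\ge1-v/2.\end{cases}$$
This function jumps when $v<2/3$. For $v=0.1$, factor $0.94$ costs $N^{0.47+o(1)}$ samples, while factor $0.96$ costs more than $N^{0.94}$. ∎

For additive approximation we consider much flatter sources. Given $0<m_1\le m_2\le\cdots$, let $\mathcal M$ be the class of distributions with
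$$\|Y-H\|_k=\big(\mathbf E|Y-H|^k\big)^{1/k}\le m_k\qquad\text{for all integers }k\ge1.$$

**Theorem 1.5:** *Assume $m_k/\sqrt k$ is eventually nonincreasing, and consider the series*
$$\sum_k\frac{e^{-m_k/2}}{m_k}.$$

1. *If it diverges, then for every $\epsilon>0$ there is $\delta>0$ with $n_+(\mathcal M,N,\epsilon)=O(N^{1-\delta})$.*
2. *If it converges, then $n_+(\mathcal M,N,\epsilon)=\Theta(N/\ln N)$ for every sufficiently small $\epsilon>0$.*

**Example 1.6:** The sequence $m_k=2\ln k+C$ falls in the first case, however large $C$ is. A sequence eventually equal to $2\ln k+0.01\ln\ln k$ falls in the second, however small its first million terms are. The second class is as hard, up to a constant factor, as the class of all distributions on $N$ symbols. ∎

Our last theorem describes the dependence on the accuracy.

**Definition 1.7:** A *gauge* is an even function $\Phi:\mathbb R\to[0,\infty)$ with $\Phi(0)=0$, such that $\Phi(z)-\kappa z^2$ is convex for some $\kappa>0$. A positive random variable $X$ is *flat* for $\Phi$ if $Z=\ln X-\mathbf E\ln X$ satisfies $\mathbf Ee^{\Phi(Z)}\le2$. Let $\mathcal F$ be the class of distributions $P$ with $X_P$ flat. For $j=1,2,\dots,\infty$ put
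$$\epsilon_j=\tfrac12\sup\big\{|\mathbf E\ln X-\mathbf E\ln X'|:\ X,X'\text{ flat},\ \mathbf EX^k=\mathbf EX'^k\text{ for all integers }0\le k<j\big\}.\qquad∎$$

**Theorem 1.8:** *For every gauge, $\infty=\epsilon_1>\epsilon_2\ge\epsilon_3\ge\cdots$ is a positive sequence with limit $\epsilon_\infty$, and the following hold.*

1. *If $j\ge2$ and $\epsilon_j<\epsilon<\epsilon_{j-1}$, then $n_+(\mathcal F,N,\epsilon)=\Theta(N^{1-1/j})$.*
2. *If $0<\epsilon<\epsilon_\infty$, then $n_+(\mathcal F,N,\epsilon)=\Theta(N/\ln N)$.*
3. *$\epsilon_\infty>0$ if and only if $\int_0^\infty\Phi(z)e^{-z/2}\,dz<\infty$.*

Thus, away from the critical accuracies, rates such as $N^{0.6}$, $Ne^{-\sqrt{\ln N}}$ or $N/\ln^2N$ never occur.

**Example 1.9:** Let $\Phi(z)=z^2/8s^2$. As in Stieltjes' log-normal example, give $\ln X$ and $\ln X'$ the $N(0,s^2)$ density multiplied by $1\pm\sin(\pi z/s^2)$. All integer moments agree, while the logarithms have means $\pm\pi e^{-\pi^2/2s^2}$. Both variables are flat, since $Z^2\le2\ln^2X+2s^2$ gives $\mathbf Ee^{\Phi(Z)}\le\sqrt2\,e^{1/4}<2$. Hence every accuracy below $\pi e^{-\pi^2/2s^2}$ costs $\Theta(N/\ln N)$ samples. ∎

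*Methods and credits.* Moment matching comes from [13, 15, 16], and our random sources follow Wu and Yang [17]. The integral in theorem 1.8 is the logarithmic integral of the Carleman–Krein theory of moment problems [9, 14]. Complex analysis was applied to related estimation problems in [12].

The main new step is proposition 4.6. It perturbs *any* flat pair with identical moments into a flat pair whose Poisson mixtures are exponentially close. The perturbation is a one-sided frequency shift, known in signal processing as single-sideband modulation. It is related to the classical comparison between polynomials and entire functions of small exponential type [9, chapter VI].

### 1.4 Discussion

The sizes $q_{ef}^{(k)}$ measure how much entropy sits on unusually rare symbols. Going below the bounds of [4] depends on the unusually *frequent* symbols, which carry little mass but can imitate the repetitions of a smaller alphabet.

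All our hard sources have $\max Y\le H+O(1)$. Therefore every $q_{ef}^{(k)}$ is $\Theta(e^H)$ on them, as for a uniform distribution, and these parameters do not detect the difficulty.

We do not determine the complexity at the jumps of $\theta$, or at the accuracies $\epsilon_j$ and $\epsilon_\infty$ themselves.

## 2 Indistinguishable sources

This section contains the tools shared by the lower bounds. Write $\mathrm{poi}_l(t)=e^{-t}t^l/l!$, and for nonnegative random variables put
$$D_\lambda(X,X')=\sum_{l\ge0}\big|\mathbf E\,\mathrm{poi}_l(\lambda X)-\mathbf E\,\mathrm{poi}_l(\lambda X')\big|.$$

**Definition 2.1:** Let $X\ge c>0$ have law $\mu$, let $q$ be a positive integer, and set $M=cq$. Give $q$ symbols independent weights $w_a$, distributed as $c\,\mu(dx)/x$ on $[c,\infty)$ with the remaining probability at $0$. Let $W=\sum w_a$. The *random source generated by $X$* is $\mathbf P=(w_a/W)$, defined arbitrarily if $W=0$. ∎

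For every $g$ integrable with respect to $\mu$, with zero weights contributing zero,
$$\mathbf E\,w_ag(w_a)=c\,\mathbf Eg(X).\tag{3}$$

**Lemma 2.2:** *Let $X,X'\ge c$ generate $\mathbf P,\mathbf P'$ on the same $q$ symbols. Let $\mathcal S,\mathcal S'$ be sets of distributions such that no estimate is acceptable both for a member of $\mathcal S$ and for a member of $\mathcal S'$. Suppose the events $\{\mathbf P\in\mathcal S,\ W\ge M/2\}$ and $\{\mathbf P'\in\mathcal S',\ W'\ge M/2\}$ each have probability at least $0.99$. If $n\ge200$ and*
$$4n\,D_{4n/M}(X,X')\le0.1,$$
*then no estimator with $n$ samples succeeds on all of $\mathcal S\cup\mathcal S'$.*

**Proof:** Let $\lambda=4n/M$. Given the weights, draw independent Poisson counts with means $\lambda w_a$. Unconditionally the counts are independent, and each equals $l+1$ with probability
$$c\,\mathbf E\,\frac{\mathrm{poi}_{l+1}(\lambda X)}{X}=\frac{c\lambda}{l+1}\,\mathbf E\,\mathrm{poi}_l(\lambda X).$$
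So the two count vectors are within total variation distance $qc\lambda D_\lambda=4nD_\lambda\le0.1$.

List the counted symbols in random order. Given the weights and the length of the list, this is an independent sample from $\mathbf P$. If $W\ge M/2$, the length is Poisson with mean at least $2n$, and is below $n$ with probability at most $2/n\le0.01$.

Run a successful estimator on the first $n$ entries. Its output is acceptable for some member of $\mathcal S$ with probability at least $2/3-0.02$ in the first experiment, and at most $1/3+0.02$ in the second. This contradicts the distance bound. ∎

**Lemma 2.3:** *If $\mathbf EX^k=\mathbf EX'^k$ for $0\le k<j$, then $D_\lambda(X,X')\le(2\lambda)^j(\mathbf EX^j+\mathbf EX'^j)/j!$.*

**Proof:** Since $\mathrm{poi}_l'=\mathrm{poi}_{l-1}-\mathrm{poi}_l$, we have $\sum_l|\mathrm{poi}_l^{(j)}(t)|\le2^j$ for $t\ge0$. Expand each $\mathrm{poi}_l$ at $0$ to degree $j-1$. The polynomial parts cancel in $D_\lambda$, and the integral remainders at $t$ have absolute sum at most $(2t)^j/j!$. ∎

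**Lemma 2.4:** *Let $j\ge1$, $0<x_0<\dots<x_j$, and $d_i=\prod_{l\ne i}(x_i-x_l)^{-1}$. Let $X$ take the even-indexed values and $X'$ the odd-indexed values, with probabilities proportional to $|d_i|$. Then $\mathbf EX^k=\mathbf EX'^k$ for $0\le k<j$, and $\mathbf E\ln X\ne\mathbf E\ln X'$.*

**Proof:** The $d_i$ alternate in sign. The divided difference $\sum d_ig(x_i)$ equals $g^{(j)}(\xi)/j!$ for some $\xi\in[x_0,x_j]$. Apply this to $g=x^k$ and to $g=\ln x$. The case $k=0$ shows that the two normalizing constants agree. ∎

## 3 Equipartition and multiplicative approximation

Here we prove theorem 1.3. Let $H_{MLE}$ be the entropy of the empirical distribution of the sample.

**Definition 3.1:** Put $\eta=(\ln n)^{-1/4}$ and $n'=n^{1-3\eta}$. Take an initial segment of the sample whose length is Poisson with mean $n'$. (It fits with probability tending to $1$; otherwise output anything.) Let $T$ be the number of symbols occurring exactly twice in it, and let $B=\ln\frac{n'^2}{1+T}$. Set
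$$\hat H=\begin{cases}(1-\eta)H_{MLE}&\text{if }H_{MLE}\le(1-\eta)\ln n,\\ (1-\eta)B&\text{otherwise.}\end{cases}\qquad∎$$

Counting only symbols seen *exactly* twice discards those frequent enough to be recognized.

**Proposition 3.2:** *Fix $0<\tau'<\min\{\tau,1\}$, let $n=\lceil N^\tau\rceil$, and put*
$$\beta=\min\Big\{2\tau',\ \min_{\tau'\le y\le1}\big(y+I(y)\big)\Big\}.$$
*The following hold with probability tending to $1$, uniformly over $P\in\mathcal E$ with $q_{ef}\le N$.*

1. $|H_{MLE}-\min\{H,\ln n\}|\le\eta^{3/2}H$.
2. *If $H\ge(1-2\eta)\ln n$, then $(\beta-\eta)H\le B\le(1+\eta^{3/2})H$.*

The proof is in section 5.1.

**The upper bound**

Given $\tau>\theta(\alpha)$, choose $\tau'>\theta(\alpha)$ as in the proposition. Then $\beta>\alpha$. Since $H\le\ln N$, the error in the first claim is $o(\eta\ln n)$.

If the estimator takes its first branch, it follows that $H<\ln n$ and $|H_{MLE}-H|\le\eta^{3/2}H$. If it takes the second, then $H\ge(1-2\eta)\ln n$ and the second claim applies. In both cases $\alpha H\le\hat H\le H$ for large $N$.

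**The lower bound**

Fix $0<\tau<\theta(\alpha)$. We use definition 2.1 with $c=1$ and $M=q=\lfloor N/3\rfloor$, and show that $n=\lceil M^\tau\rceil$ samples are too few.

*Case $\theta(\alpha)=\alpha/2$.* Choose $2\tau<\alpha'<\alpha$, and take the constants $X=1$ and $X'=M^{1-\alpha'}$. With probability tending to $1$, the sources are uniform on $M$ and on $(1+o(1))M^{\alpha'}$ symbols. They lie in $\mathcal E$ and have no acceptable estimate in common. Lemma 2.3 with $j=1$ gives $nD_{4n/M}=O(n^2M^{-\alpha'})\to0$, so lemma 2.2 applies.

*Case $\theta(\alpha)>\alpha/2$.* By continuity, choose $\alpha_0<\alpha'<\alpha$ such that $y=\theta(\alpha_0)$ exceeds both $\tau$ and $\alpha/2$. Then
$$I(y)<\alpha'-y\qquad\text{and}\qquad2y>\alpha'.\tag{4}$$
Fix an integer $r\ge2$ with $(r+1)(y-\tau)>\tau$, and put $b=M^{1-y}$. Apply lemma 2.4 to the points
$$x_0=1,\qquad x_1=M^{1-\alpha'},\qquad x_{i+1}=ib\quad(1\le i\le r).$$
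By lemma 2.3,
$$nD_{4n/M}=O\big(n(nb/M)^{r+1}\big)\to0.$$

It remains to examine the two sources. We have $|d_0|\sim|d_1|\sim1/(x_1b^rr!)$, and $|d_i|=\Theta(b^{-r-1})$ for $i\ge2$. Thus $X=x_0$ and $X'=x_1$ with probability $1-o(1)$, and each of their other values has probability $\Theta(M^{y-\alpha'})$.

The number of symbols of each possible positive weight is binomial. Its mean has order $M$, $M^{\alpha'}$ or $M^{2y-\alpha'}$, and so tends to infinity. Hence, with probability tending to $1$, all these numbers are $1+o(1)$ times their means, and $W,W'=(1+o(1))M$.

Each source then has *heavy* symbols, with $Y=y\ln M+O(1)$ and total mass $\Theta(M^{y-\alpha'})$. Its other symbols share a single, larger value of $Y$. Consequently
$$H(\mathbf P)=\ln M+o(1),\qquad H(\mathbf P')=\alpha'\ln M+o(1),$$
and $\mathrm{Var}\,Y=o(1)$ for both. In particular $q_{ef}\le N$.

Finally let $0\le s\le1$. In either source, the event $Y\le sH$ contains only heavy symbols, and it is empty unless $s\ge y-o(1)$. In that case monotonicity and continuity of $I$ give $e^{-I(s)H}\ge M^{-I(y)-o(1)}$. By (4), this exceeds the total heavy mass. Both sources therefore lie in $\mathcal E$. Since $\alpha'<\alpha$, lemma 2.2 completes the proof. ∎

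## 4 Entropy moments and additive approximation

Throughout this section $Z=\ln X-\mathbf E\ln X$. For $X=X_P$ we have $Z=H-Y$.

**Upper bounds**

Consider a family of positive random variables defined by a condition on the law of $Z$. Call it *compact* if the permitted laws form a weakly closed set on which $\mathbf Ee^{t|Z|}$ is bounded for each $t$. Define $\epsilon_j$ for such a family as in definition 1.7.

The flat variables form a compact family, by $\Phi(z)\ge\kappa z^2$ and Fatou's lemma. In any compact family
$$0\le\ln\mathbf EX-\mathbf E\ln X\le C,\tag{5}$$
so $\epsilon_2<\infty$.

**Lemma 4.1:** *Let $2\le j\le\infty$. Suppose $X_l,X_l'$ belong to a compact family, and $\mathbf EX_l^k/\mathbf EX_l'^k\to1$ for each $1\le k<j$. Then $\limsup|\mathbf E\ln X_l-\mathbf E\ln X_l'|\le2\epsilon_j$. In particular, $\epsilon_j\to\epsilon_\infty$.*

**Proof:** Rescale each pair by a common factor so that $\mathbf E\ln X_l=0$. By (5), $\mathbf E\ln X_l'$ is bounded. Pass to a subsequence attaining the upper limit, along which $\ln X_l$ and $\ln X_l'$ converge in law. The exponential moment bounds give uniform integrability, so all expectations in the statement converge. The limits belong to the family and have equal moments of orders below $j$. This proves the inequality.

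For the last claim, apply the case $j=\infty$ to nearly extremal pairs for $\epsilon_l$, $l\to\infty$. ∎

**Proposition 4.2:** *Let $\mathcal C$ consist of the distributions $P$ with $X_P$ in a given compact family. Then $n_+(\mathcal C,N,\epsilon)=O(N/\ln N)$ for every $\epsilon>0$. If $2\le j<\infty$ and $\epsilon>\epsilon_j$, then $n_+(\mathcal C,N,\epsilon)=O(N^{1-1/j})$.*

**Proof:** For the first claim, map the symbols independently and uniformly into $q=\lceil KN\rceil$ cells. The cell of $a$ has expected mass at most $p_a+1/q$. The loss of entropy is nonnegative, and by Jensen's inequality and $e^H\le N$ its expectation is at most
$$\mathbf E\ln(1+e^Y/q)\le\mathbf Ee^{Y-H}/K=O(1/K).$$
For a large constant $K$, the loss is at most $\epsilon/2$ with probability $0.9$. Now apply (2) to the cells.

For the second claim, let $\sigma_k=\sum p_a^k=\mathbf EX_P^{k-1}$, for $2\le k\le j$. Estimate $\sigma_k$ by the fraction $\hat\sigma_k$ of $k$-subsets of sample positions on which the sample is constant (compare [1]). This is unbiased.

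An $O(n^{-s})$ fraction of pairs of $k$-subsets meet in $s\ge1$ positions. For such a pair, both are constant with probability $\sigma_{2k-s}\le\sigma_k^{2-s/k}$. Hence
$$\frac{\mathrm{Var}\,\hat\sigma_k}{\sigma_k^2}=O\Big(\sum_{s=1}^k\big(n\sigma_k^{1/k}\big)^{-s}\Big).$$
Jensen's inequality gives $\sigma_k\ge e^{-(k-1)H}\ge N^{1-k}$. So for any fixed $\delta>0$, $O(N^{1-1/j})$ samples give all the $\sigma_k$ within a factor $e^\delta$, with probability $2/3$.

By lemma 4.1 we may choose $\delta$ so that any two members of the family whose first $j-1$ moments agree within a factor $e^{2\delta}$ satisfy $|\mathbf E\ln X-\mathbf E\ln X'|\le2\epsilon$. Consider the members whose moments agree with the estimates within $e^\delta$. Their values of $-\mathbf E\ln X$ span an interval of length at most $2\epsilon$, which contains $H$. Output its midpoint. ∎

**Lower bounds**

Fix a gauge and put $\Psi=e^\Phi$. Random weights perturb the law of $Z$, so we need some room in the flatness condition.

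**Definition 4.3:** $X$ has *slack* $\gamma>0$ if $\mathbf E\Psi(|Z|+\gamma)<2$. ∎

**Lemma 4.4:** *If $X$ is flat and $c>0$, then $X+c$ has positive slack.*

**Proof:** This is clear for constant $X$, so assume $X$ is not constant. Let $Z_c$ be the centered logarithm of $X+c$, and let $b=\mathbf E\ln(1+c/X)>0$. Put
$$U=Z-Z_c=b-\ln(1+c/X).$$
Both $U$ and $Z_c$ are increasing functions of $X$, and $\mathbf EU=0$. Let $z_*$ be the value of $Z_c$ at the point where $U$ vanishes.

The function $\Psi(z)-\kappa z^2$ is convex, because $e^\Phi-\Phi$ is. Using right derivatives,
$$\Psi(Z)\ge\Psi(Z_c)+\Psi'(Z_c)U+\kappa U^2\ge\Psi(Z_c)+\Psi'(z_*)U+\kappa U^2.$$
Thus $\mathbf E\Psi(Z_c)\le2-\kappa\mathbf EU^2<2$.

Moreover $Z_c$ is bounded below, and $0\le Z_c\le Z-b/2$ for large $X$. So $\Psi(|Z_c|+\gamma)\le C+\Psi(Z)$ for $\gamma\le b/2$. Let $\gamma\to0$ and use dominated convergence. ∎

**Lemma 4.5:** *Let $X\ge c$ have positive slack. As $q\to\infty$, with probability tending to $1$ the source generated by $X$ lies in $\mathcal F$ and satisfies*
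$$W=(1+o(1))M,\qquad H=\ln M-\mathbf E\ln X+o(1),\qquad q_{ef}=O(M).$$

**Proof:** Apply the law of large numbers and (3) to $g=1$ and $g=\ln x$. Since $H=\ln W-\frac1W\sum w_a\ln w_a$, this gives the first two formulas. It also gives $H+\ln p_a=\ln w_a-\mathbf E\ln X+o(1)$, with an error independent of $a$.

A third application, to $g(x)=\Psi(|\ln x-\mathbf E\ln X|+\gamma)$ with $\gamma$ the slack, proves flatness. Flatness bounds $\mathrm{Var}\,Y$, so (1) gives the last formula. ∎

**Proposition 4.6:** *Let $X,X'$ be flat, with $\mathbf EX^k=\mathbf EX'^k$ for all integers $k\ge0$, and let $\delta>0$. There are $\tilde X,\tilde X'$, bounded away from zero and with positive slack, such that*
$$|\mathbf E\ln\tilde X-\mathbf E\ln X|\le\delta,\qquad|\mathbf E\ln\tilde X'-\mathbf E\ln X'|\le\delta,$$
*and, for some $C,\omega>0$ and all $\lambda>0$,*
$$D_\lambda(\tilde X,\tilde X')\le Ce^{-\omega^2/(8\lambda)}.$$

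**Proposition 4.7:** *For a gauge $\Phi$, $\epsilon_\infty>0$ if and only if $\int_0^\infty\Phi(z)e^{-z/2}dz<\infty$.*

These are proved in sections 5.2 and 5.3. We will also use Carleman's criterion [14]: the law of a nonnegative $X$ is determined, among laws on $[0,\infty)$, by its integer moments whenever
$$\sum_{k\ge1}(\mathbf EX^k)^{-1/(2k)}=\infty.\tag{6}$$

**Proof of theorem 1.8**

Constants are flat, so $\epsilon_1=\infty$. Lemma 2.4, with points close to $1$, shows $\epsilon_j>0$ for finite $j$. Lemma 4.1 gives the limit, proposition 4.2 gives the upper bounds, and proposition 4.7 is the third claim.

Let $\epsilon<\epsilon_{j-1}$. Take a flat pair with equal moments of orders below $j-1$ and with $|\mathbf E\ln X-\mathbf E\ln X'|>2\epsilon$. Add a small $c>0$ to both variables. This preserves these properties and creates slack, by lemma 4.4.

Let $q$ be a small constant times $N$, rounded down. By lemma 4.5, with probability tending to $1$ both sources lie in $\mathcal F$ and have $q_{ef}\le N$. Their entropies concentrate at two values whose distance is a constant larger than $2\epsilon$. Lemma 2.3 gives
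$$nD_{4n/M}=O(n^j/M^{j-1}).$$
So lemma 2.2 applies when $n$ is a small constant times $N^{1-1/j}$.

For $\epsilon<\epsilon_\infty$, argue in the same way with the pair from proposition 4.6. Taking $n=\lfloor\omega^2M/(32\ln M)\rfloor$ gives $nD_{4n/M}\le Cn/M\to0$. ∎

**Proof of theorem 1.5**

Consider the family defined by $\|Z\|_k\le m_k$ for all $k$, and put $t_k=k/(2em_k)$. The hypothesis gives $t_k\to\infty$ and, for large $K$,
$$t_K-t_{K-1}\ge\frac{K-\sqrt{K(K-1)}}{2em_K}\ge\frac1{4em_K}.\tag{7}$$
For such $K$ and $0\le t\le t_K$,
$$\mathbf Ee^{t|Z|}\le\sum_{k\le K}\frac{(tm_K)^k}{k!}+\sum_{k>K}\Big(\frac{etm_k}k\Big)^k\le e^{tm_K}+\sum_{k>K}2^{-k}\le2e^{tm_K}.\tag{8}$$
With Fatou's lemma, this shows that the family is compact. Proposition 4.2 therefore gives the bound $O(N/\ln N)$.

*Suppose the series diverges.* Normalize $\mathbf E\ln X=0$. The function $t\mapsto(\mathbf EX^t)^{-1/(2t)}$ is nonincreasing. By (8) it is at least $e^{-m_K/2}/\sqrt2$ on $[t_{K-1},t_K]$, for large $K$. By (7) its integral over $[1,\infty)$ diverges, so (6) holds. Hence $\epsilon_\infty=0$ for this family. By lemma 4.1, every $\epsilon>0$ exceeds some $\epsilon_j$, and proposition 4.2 applies.

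*Suppose the series converges.* Then $m_k\to\infty$. Put $\kappa=6/m_1^2$ and define the gauge
$$\Phi(z)=\kappa z^2+\sum_k\frac{(|z|-m_k)^+}{m_k}.$$
The $k$-th summand contributes $4e^{-m_k/2}/m_k$ to $\int_0^\infty\Phi(z)e^{-z/2}dz$, so the integral is finite. By theorem 1.8 it suffices to show $\mathcal F\subseteq\mathcal M$.

Monotonicity of $(m_k)$ gives
$$(|z|/m_k)^k\le\exp\big(k(|z|-m_k)^+/m_k\big)\le e^{\Phi(z)-\kappa z^2}.$$
For $|z|\le m_1/2$ the left side is also at most $1/2$. Therefore a flat variable satisfies
$$\mathbf E(|Z|/m_k)^k\le\tfrac12+2e^{-3/2}<1.\qquad∎$$

## References

[1] J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 63, 2017.

[2] A. Antos and I. Kontoyiannis. Convergence properties of functional estimates for discrete distributions. *Random Structures and Algorithms*, 19, 2001.

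[3] T. Batu, S. Dasgupta, R. Kumar, and R. Rubinfeld. The complexity of approximating the entropy. *SIAM Journal on Computing*, 35, 2005.

[4] M. Brautbar and A. Samorodnitsky. Approximating the entropy of large alphabets. *ECCC*, Report No. 84, 2005.

[5] D. Cohen, A. Kontorovich, A. Koolyk, and G. Wolfer. Dimension-free empirical entropy estimation. In *NeurIPS*, 2021.

[6] J. B. Garnett. *Bounded Analytic Functions*. Academic Press, 1981.

[7] Y. Han, J. Jiao, and T. Weissman. Adaptive estimation of Shannon entropy. arXiv:1502.00326.

[8] J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61, 2015.

[9] P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

[10] S. Ma. Calculation of entropy from data of motion. *Journal of Statistical Physics*, 26:221–240, 1981.

[11] I. Nemenman, W. Bialek, and R. de Ruyter van Steveninck. Entropy and information in neural spike trains: Progress on the sampling problem. *Physical Review E*, 69, 2004.

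[12] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[13] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39, 2009.

[14] K. Schmüdgen. *The Moment Problem*. Springer, 2017.

[15] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

[16] P. Valiant. Testing symmetric properties of distributions. *SIAM Journal on Computing*, 40, 2011.

[17] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

## 5 Appendix

### 5.1 Proof of proposition 3.2

**The first claim.** We use $H_{MLE}\le\ln n$ and the bounds $\mathbf EH_{MLE}\le H$ and $\mathrm{Var}\,H_{MLE}=O(\ln^2n/n)$, valid on any countable alphabet [2].

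By symmetry, $\mathbf EH_{MLE}=-\mathbf E\ln\hat p_{a_1}$, where $a_1$ is the first sample and $\hat p$ is the empirical distribution. Given $a_1$, the mean of $\hat p_{a_1}$ is at most $p_{a_1}+1/n$. So
$$\mathbf EH_{MLE}\ge-\mathbf E\ln(e^{-Y}+1/n)=H-\mathbf E\ln(1+e^Y/n).$$

If $H\ge\frac12\ln n$, this is at least
$$\mathbf E\min\{Y,\ln n\}-\ln2\ge\min\{H,\ln n\}-\sqrt{VH}-\ln2.$$

Now let $H<\frac12\ln n$ and $n\ge16$. When $Y\le\frac34\ln n$ we have $\ln(1+e^Y/n)\le n^{-1/4}$. Otherwise
$$\ln(1+e^Y/n)\le Y-H\le4(Y-H)^2/\ln n.$$
The bias is therefore at most $n^{-1/4}+4VH/\ln n$.

In both cases $\mathbf E|H_{MLE}-\min\{H,\ln n\}|=O(\eta^2H)$, and Markov's inequality gives the claim.

**The second claim.** Now $H=\Theta(\ln n)$. Under Poisson sampling $T$ is a sum of independent indicators, with
$$\mathbf ET=\frac{n'^2}2G,\qquad G=\mathbf E\big[e^{-Y}\exp(-n'e^{-Y})\big].$$
As $\mathrm{Var}\,T\le\mathbf ET$, the difference $\ln(1+T)-\ln(1+\mathbf ET)$ is uniformly bounded in probability. So $B$ equals $-\ln(n'^{-2}+G/2)$ up to an error bounded in probability.

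With probability at least $3/4$ we have $|Y-H|\le2\sqrt{VH}$. On this event $n'e^{-Y}\le1$ for large $n$, since $H-\ln n'\ge\eta\ln n$. Hence $G\ge e^{-H-O(\sqrt H)}$. As $\sqrt H=O(\eta^2H)$, the upper bound on $B$ follows.

For the lower bound, note that $\beta\le1$, and split $G$ into three parts.

- The range $Y\le\tau'H$ contributes at most $\exp(-n'N^{-\tau'})\le1/N\le e^{-H}$, for large $N$.
- The range $Y>H$ contributes at most $e^{-H}$.
- Cut the remaining range into at most $H+1$ intervals of length at most $1$. An interval with right endpoint $yH$ contributes at most $e^{1-yH-I(y)H}\le e^{1-\beta H}$.

Also $n'^{-2}\le N^{-2\tau'}\le e^{-\beta H}$. Thus $n'^{-2}+G/2=O(He^{-\beta H})$, which gives the lower bound. ∎

### 5.2 Proof of proposition 4.6

We pass to square roots, where equal moments mean that a Fourier transform vanishes to infinite order at the origin. We then move its two halves apart.

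Choose $c>0$ so small that
$$b=\mathbf E\ln(1+c/X)\qquad\text{and}\qquad b'=\mathbf E\ln(1+c/X')$$
are at most $\delta/2$. By lemma 4.4, choose $\gamma>0$ with $5\gamma\le\min\{b,b'\}$ such that $X+c$ and $X'+c$ have slack $3\gamma$. Put $\ell=\mathbf E\ln(X+c)$ and $\ell'=\mathbf E\ln(X'+c)$. Constants below may depend on all these choices.

**Step 1: an analytic function.** Let $S$ be independent of $X,X'$, with a smooth even density $\varphi$ supported in $e^{-\gamma/4}\le|s|\le1$. Let $\chi$ be its characteristic function. For every integer $r\ge0$,
$$(1+\xi^2)|\chi^{(r)}(\xi)|\le\|s^r\varphi\|_1+\|(s^r\varphi)''\|_1\le C(r+1)^2.$$

Let $f_0,f_1$ be the densities of $S\sqrt X$ and $S\sqrt{X'}$. Their difference has the real, even Fourier transform
$$h(\xi)=\mathbf E\chi(\xi\sqrt X)-\mathbf E\chi(\xi\sqrt{X'}).$$
Flat variables have finite moments of all real orders. Hence $h$ is smooth, and
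$$\int|h^{(r)}|\le C(r+1)^2\big(\mathbf EX^{(r-1)/2}+\mathbf EX'^{(r-1)/2}\big).$$
All derivatives of $h$ vanish at $0$: the odd ones by symmetry, and the even ones by the equality of moments.

For $\mathrm{Im}\,w\ge0$ define
$$F(w)=\frac1\pi\int_0^\infty h(\xi)e^{iw\xi}\,d\xi.$$
This function is bounded and continuous, and is analytic in the open half-plane. By Fourier inversion, $\mathrm{Re}\,F=f_0-f_1$ on the real line. Integrating by parts $2k+1$ times produces no boundary terms, and gives
$$|w|^{2k+1}|F(w)|\le C(k+1)^2\,\mathbf EX^k\qquad(k=0,1,2,\dots).\tag{9}$$
In particular $|F(w)|\le C(1+|w|)^{-3}$.

**Step 2: the tails of $F$.** We claim that
$$\int_{\mathbb R}\Psi\big(|\ln(u^2+c)-\ell|+2\gamma\big)\,|F(u)|\,du<\infty.\tag{10}$$
Only large $|u|$ matter. Put $z=\ln u^2-\mathbf E\ln X$, $y=z-\gamma$ and $k=\lceil\Phi'(y)\rceil$, where $\Phi'$ is the right derivative. By strong convexity,
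$$\Phi(Z)\ge\Phi(y)+k(Z-y)-|Z-y|+\kappa(Z-y)^2\ge\Phi(y)+k(Z-y)-\frac1{4\kappa}.$$
Flatness now gives $\mathbf Ee^{kZ}\le Ce^{ky-\Phi(y)}$. Substituting in (9),
$$|uF(u)|\le C(k+1)^2e^{-k\gamma}e^{-\Phi(z-\gamma)}\le C'e^{-\Phi(z-\gamma)}.$$

The argument of $\Psi$ in (10) is $z-b+2\gamma+o(1)$, which is at most $z-2\gamma$ for large $z$. Since $du/u=dz/2$, the tail of (10) is at most a constant times
$$\int^\infty e^{\Phi(z-2\gamma)-\Phi(z-\gamma)}\,dz\le\int^\infty e^{-2\kappa\gamma(z-2\gamma)}\,dz<\infty.$$
Because $\mathbf EX^k=\mathbf EX'^k$, the same argument proves (10) with $\ell'$ in place of $\ell$.

**Step 3: the perturbation.** For $\omega>0$ put
$$g_\omega(u)=\mathrm{Re}\big[(e^{i\omega u}-1)F(u)\big].$$
Closing the contour in the upper half-plane shows that $\int g_\omega=0$. So its positive and negative parts have the same integral $\rho_\omega$. Let $R,R'$ have densities
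$$\frac{f_0+g_\omega^+}{1+\rho_\omega}\qquad\text{and}\qquad\frac{f_1+g_\omega^-}{1+\rho_\omega},$$
and set $\tilde X=R^2+c$ and $\tilde X'=R'^2+c$.

We have $|g_\omega|\le2|F|$, and $g_\omega\to0$ pointwise as $\omega\to0$. By dominated convergence, the integral (10) with $|g_\omega|$ in place of $|F|$ tends to $0$. Hence so do $\rho_\omega$ and $\int|\ln(u^2+c)|\,|g_\omega(u)|\,du$.

Also $|\ln(S^2X+c)-\ln(X+c)|\le\gamma/2$. For small $\omega$ we therefore have $|\mathbf E\ln\tilde X-\ell|\le\gamma$, and
$$\begin{aligned}\mathbf E\Psi\big(|\ln\tilde X-\mathbf E\ln\tilde X|+\gamma\big)&\le\mathbf E\Psi\big(|\ln\tilde X-\ell|+2\gamma\big)\\&\le\mathbf E\Psi\big(|\ln(X+c)-\ell|+3\gamma\big)+o(1)<2.\end{aligned}$$
So $\tilde X$ has slack $\gamma$, and $|\mathbf E\ln\tilde X-\mathbf E\ln X|\le b+\gamma\le\delta$. The same holds for $\tilde X'$. Fix such an $\omega$.

**Step 4: the Poisson mixtures.** Adding $c$ convolves both mixtures with the same Poisson law, so $D_\lambda(\tilde X,\tilde X')\le D_\lambda(R^2,R'^2)$. The densities of $R$ and $R'$ differ by $\mathrm{Re}[e^{i\omega u}F(u)]/(1+\rho_\omega)$. Thus
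$$D_\lambda(\tilde X,\tilde X')\le\sum_l\Big|\int_{\mathbb R}\mathrm{poi}_l(\lambda u^2)\,e^{i\omega u}F(u)\,du\Big|.$$
For $w=u+iy$ we have $|e^{i\omega w}|=e^{-\omega y}$ and
$$\sum_l|\mathrm{poi}_l(\lambda w^2)|=e^{\lambda(|w|^2-\mathrm{Re}\,w^2)}=e^{2\lambda y^2}.$$
Together with the decay of $F$, this lets us move every integral to the line $\mathrm{Im}\,w=y>0$. The sum is then at most $Ce^{2\lambda y^2-\omega y}$, with $C$ independent of $y$ and $\lambda$. Take $y=\omega/(4\lambda)$. ∎

### 5.3 Proof of proposition 4.7

**The integral diverges.** Let $X$ be flat, normalized by $\mathbf E\ln X=0$. Let $y_k\ge0$ maximize $ky-\Phi(y)$. Then $\mathbf EX^k\le2e^{ky_k}$, and $y_k\le z$ whenever $k\le\Phi'(z)$. Therefore
$$\begin{aligned}\sum_{k\ge1}e^{-y_k/2}&=\frac12\int_0^\infty\#\{k\ge1:y_k\le z\}\,e^{-z/2}dz\\&\ge\frac12\int_0^\infty(\Phi'(z)-1)e^{-z/2}dz=\frac14\int_0^\infty\Phi(z)e^{-z/2}dz-1=\infty.\end{aligned}$$
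So (6) holds for every flat variable, and $\epsilon_\infty=0$.

**The integral converges.** Put
$$g(u)=\frac1{(1+u^2)\,\Psi(|\ln u^2|+1)}.$$
This even function is bounded and decays faster than any power. The substitution $|u|=e^{z/2}$ shows that $\int|\ln g(u)|\,(1+u^2)^{-1}du<\infty$. We may thus form the outer function
$$F(w)=\exp\left(\frac1{\pi i}\int_{\mathbb R}\Big(\frac1{u-w}-\frac u{1+u^2}\Big)\ln g(u)\,du\right).$$
It is analytic in the upper half-plane, $\ln|F|$ is the Poisson integral of $\ln g$, and $F$ has boundary values of modulus $g$ almost everywhere [6, chapter II].

Since $g$ is even, $F(iy)>0$ for $y>0$. Since $\ln|w+i|$ is the Poisson integral of its boundary values, for every $r\ge0$ we have
$$|(w+i)^rF(w)|\le\sup_u|u+i|^rg(u)<\infty.$$
Apply the residue theorem above the line $\mathrm{Im}\,w=y$ and let $y\downarrow0$. For integers $r\ge0$ and real $s>0$ this gives
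$$\int u^rF(u)\,du=0,\qquad\int\frac{F(u)}{u^2+s}\,du=\frac{\pi F(i\sqrt s)}{\sqrt s}.$$

Now use $\ln x=\int_0^\infty\big(\frac1{1+s}-\frac1{x+s}\big)ds$. The integrand has constant sign for each $x$, and $\int|\ln u^2|\,g(u)\,du<\infty$. So Fubini's theorem applies, and
$$\int\ln(u^2)F(u)\,du=-\pi\int_0^\infty\frac{F(i\sqrt s)}{\sqrt s}\,ds<0.$$

Let $f=\mathrm{Re}\,F$ and $\rho=\int f^+=\int f^->0$. Let $X$ equal $1$ with probability $1-t$, and otherwise be the square of a variable with density $f^+/\rho$. Define $X'$ in the same way from $f^-$. The displayed identities show that all integer moments of $X$ and $X'$ agree, and that $\mathbf E\ln X\ne\mathbf E\ln X'$.

Finally, $\mathbf E\ln X=O(t)$. For small $t$, the definition of $g$ gives
$$\mathbf E\Psi(\ln X-\mathbf E\ln X)\le\Psi(\mathbf E\ln X)+\frac t\rho\int\frac{du}{1+u^2}<2,$$
and likewise for $X'$. Both variables are flat, so $\epsilon_\infty>0$. ∎
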